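# Partial Variance Reduction Can Beat Both FedAvg and SCAFFOLD: Sharp Mask-Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPVR, due to Li, Schmidt, Alstrøm and Stich, applies control variates to a masked block of the model. Its known guarantee is strongest when the block is the whole model, so it does not explain why a partial mask helps. We improve that guarantee in the strongly convex, convex and non-convex cases, for every mask and every server step size $\eta_g\ge1$. For $\mu$-strongly convex losses, exact gradients, $\eta_g=1$ and $K\ge2$ local steps, we show that the worst-case number of rounds is

$$\tilde\Theta\Big(\sqrt{\frac{\beta_P}{\mu}}+\frac{\sqrt{\beta_Q}\,\zeta_Q}{\mu\sqrt\epsilon}+\frac{\beta}{K\mu}\Big).$$

Here $\beta_P$, $\beta_Q$ and $\beta$ are the smoothness constants of the corrected block, the uncorrected block and the whole model, and $\zeta_Q$ is the uncorrected heterogeneity at the optimum. This rate can lie far below $\sqrt\kappa$, where $\kappa=\beta/\mu$. On an explicit problem, FedPVR needs $O(\log(\kappa/\epsilon))$ rounds, while tuned SCAFFOLD needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ and tuned FedAvg needs $\Omega(\kappa\log(1/\epsilon))$.

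## 1. Introduction

In federated learning, clients train a shared model by computing on their own data and occasionally exchanging parameters with a server. These exchanges are expensive, so a method is usually judged by how many rounds it needs.

FedAvg [2] saves rounds by taking several local steps before averaging. When the data differ, these steps pull the clients towards different minimizers. SCAFFOLD [3] counters this drift with control variates. Li et al. [1] observed that drift in neural networks is concentrated in the last layers. Their method, FedPVR, corrects only those layers, and it often outperformed both predecessors in their experiments.

Their main theorem takes $\eta_g=\sqrt N$ for $N$ clients and a local step of order $1/(K\sqrt N\beta)$. In the notation of Section 3, it reaches error $\epsilon$ in the strongly convex, convex and non-convex cases after, respectively,

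$$\tilde O\Big(\frac{\sigma^2}{\mu NK\epsilon}+\frac{\zeta_Q^2}{\mu\epsilon}+\frac\beta\mu\Big),\quad O\Big(\frac{\sigma^2D}{NK\epsilon^2}+\frac{\zeta_Q^2D}{\epsilon^2}+\frac{\beta D}\epsilon+F\Big),\quad O\Big(\frac{\beta\sigma^2F}{NK\epsilon^2}+\frac{\beta\hat\zeta_Q^2F}{N\epsilon^2}+\frac{\beta F}\epsilon\Big)\tag{1}$$

rounds. These bounds never improve on minibatch SGD, and they never favour a partial mask over a full one.

We show that correcting a coordinate has a cost in rounds, determined by its curvature. Leaving a coordinate uncorrected has a cost determined by its heterogeneity. Our contributions are as follows.

- We improve all three bounds in (1) without changing the algorithm or adding assumptions (Theorem 1). The convex results allow $\eta_g=1$, as in the experiments of [1], with local steps as large as $1/(4\beta)$.
- We prove a matching lower bound for FedPVR in the strongly convex case with exact gradients and $\eta_g=1$ (Theorem 2).
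- We prove that a partial mask can need exponentially fewer rounds than both the empty and the full mask (Theorem 3). To our knowledge, this is the first such separation.

## 2. Related work

### 2.1 Federated learning

FedAvg has been analysed sharply under gradient heterogeneity [4, 5, 6], and recently under Hessian heterogeneity [7]. With no further structure, order $\sqrt{\beta/\mu}\log(1/\epsilon)$ rounds are necessary for a broad class of methods [8]. If the client Hessians are $\delta$-close, $\beta$ can be replaced by $\delta$ [9]. We use a different structure, namely the block in which the gradients disagree at the optimum. Our gain persists when $\delta$ is of order $\beta$.

### 2.2 Variance reduction

ProxSkip [10] attains $\tilde O(\sqrt{\beta/\mu})$ expected rounds with full control variates and random communication times. Sadiev et al. [11] reach this order with a primal-dual method. Mangold et al. [12] prove linear speed-up for SCAFFOLD when $K\eta_l\beta\lesssim1$. Tovmasyan et al. [13] obtain sharp rates under Hessian similarity when the controls are recomputed at the server model. Khandelwal et al. [14] connect SCAFFOLD's weakness in deep learning to the edge of stability, whereas our obstruction already occurs for stable quadratics. Later relatives of FedPVR add a gradient penalty [15] or use changing random subspaces [16].

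Our claims of novelty concern masks strictly between the two extremes, and several of our tools are borrowed:

- The Lyapunov function is a reweighted, masked version of that of [10].
- The endpoint bound for local steps adapts the potential argument for gradient descent [17] and suffix averaging [18]. An endpoint bound and suffix averaging also appear in [13].
- Telescoping the disagreement between clients follows ergodic analyses of ADMM [19].
- The non-convex proof follows the scheme of [3].
- Flat coordinates and biased quadratic fixed points are standard lower-bound devices [5, 6, 20].

## 3. Method

### 3.1 Problem statement

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, with all clients active in every round. We write $f^*=\inf f$ and $F=f(x^0)-f^*$.

| Symbol | Meaning |
|---|---|
| $R,\ K$ | number of rounds, local steps per round |
| $\eta_l,\ \eta_g$ | local step size, server step size ($\eta_g\ge1$) |
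| $\tau=K\eta_l$ | total local step size in one round |
| $P=\operatorname{diag}(p),\ Q=I-P$ | projections defined by the mask $p\in\{0,1\}^d$ |

### 3.2 Motivation

The following heuristic is made rigorous in the appendix. In a direction of curvature $a$ with $\tau a\gg1$, a client nearly reaches its corrected local minimizer within one round. An error $e$ in its control variate shifts that minimizer by $e/a$. The control update divides this shift by $\tau$, so it removes only a fraction $1/(\tau a)$ of the error.

The controls therefore need about $\tau\beta_P$ rounds to settle, while the model needs about $1/(\tau\mu)$. Balancing the two gives $\sqrt{\beta_P/\mu}$. A sharply curved direction in which the clients agree at the optimum is best left uncorrected.

### 3.3 Partial variance reduction

We study FedPVR as given in Appendix B.1 of [1]. In round $r$, every client starts from $y^r_{i,0}=x^{r-1}$, and

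$$\begin{aligned}
y^r_{i,k+1}&=y^r_{i,k}-\eta_l\big(g_i(y^r_{i,k})-c_i^{r-1}+c^{r-1}\big),\qquad 0\le k<K,\\
c_i^r&=c_i^{r-1}-c^{r-1}+\tfrac1\tau P(x^{r-1}-y^r_{i,K}),\\
x^r&=x^{r-1}+\eta_g(\bar y^r-x^{r-1}),
\end{aligned}$$

where $\bar y^r=\frac1N\sum_iy^r_{i,K}$ and $c^r=\frac1N\sum_ic^r_i$. The initial controls satisfy $c_i^0=Pc_i^0$. The *zero start* is $c_i^0=0$. The *warm start* takes $c_i^0$ to be $P$ times the mean of $K$ stochastic gradients at $x^0$.

The mask $p=\mathbf0$ gives FedAvg, and $p=\mathbf1$ gives SCAFFOLD (Option II of [3]).

### 3.4 Convergence rate

**Assumption 1.** Each $\nabla f_i$ is $\beta$-Lipschitz. Each $g_i$ uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

**Assumption 2 (convex cases).** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $x^*$. We set

$$D=\|x^0-x^*\|^2,\qquad \zeta_Q^2=\frac1N\sum_i\|Q\nabla f_i(x^*)\|^2,\qquad C_0=\frac1N\sum_i\mathbb E\|c_i^0-c^0-P\nabla f_i(x^*)\|^2 .$$

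**Assumption 3 (non-convex case).** $F<\infty$, and $\frac1N\sum_i\|Q(\nabla f_i(x)-\nabla f(x))\|^2\le\hat\zeta_Q^2$ for all $x$.

Our $\zeta_Q$ is the $\zeta_{1-p}$ of [1]. Assumption 3 is weaker than its uncentred counterpart there.

**Definition 1 (block smoothness).** For $B\in\{P,Q\}$, let $\beta_B\in(0,\beta]$ be such that, for all $i,x,\Delta$,

$$f_i(x+B\Delta)\le f_i(x)+\langle\nabla f_i(x),B\Delta\rangle+\tfrac{\beta_B}2\|B\Delta\|^2 .$$

The choice $\beta_B=\beta$ is always valid. For an empty block, $\beta_B$ may be arbitrarily small.

**Theorem 1.** Let Assumption 1 hold, and fix any mask, $K\ge1$ and $\eta_g\ge1$. Put

$$\bar\beta=\frac\beta{\eta_g}\Big(\frac1K+\eta_g-1\Big)\le\beta,\qquad Z=\sqrt{\beta_Q}\,\zeta_Q+\sigma\sqrt{\beta/K}.$$

For a suitable constant $\eta_l$, FedPVR reaches expected error $\epsilon$ in the following number of rounds.

- **Strongly convex** (Assumption 2, $\mu>0$):
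$$R=\tilde O\Big(\frac{\sigma^2}{\mu NK\epsilon}+\frac{Z}{\eta_g\mu\sqrt\epsilon}+\sqrt{\frac{\beta_P}{\eta_g\mu}}+\frac{\bar\beta}\mu+1\Big).$$
- **General convex** (Assumption 2, $\mu=0$):
$$R=O\Big(\frac{\sigma^2D}{NK\epsilon^2}+\frac{ZD}{\eta_g\epsilon^{3/2}}+\frac{(\bar\beta+\beta_Q/\eta_g)D+\sqrt{C_0D/\eta_g}}{\epsilon}+\sqrt{\frac{\beta_PD}{\eta_g\epsilon}}+1\Big).$$
With the warm start, $C_0$ may be replaced by $\beta^2D$.
- **Non-convex** (Assumption 3, warm start):
$$R=O\Big(\frac{\beta\sigma^2F}{NK\epsilon^2}+\frac{\beta F(\hat\zeta_Q+\sigma/\sqrt K)}{\eta_g\epsilon^{3/2}}+\frac{\beta F}\epsilon+1\Big).$$

In the convex cases, the error is $f(\hat x)-f^*$ for a weighted average $\hat x$ of the server iterates. In the non-convex case, it is $\frac1R\sum_{r<R}\|\nabla f(x^r)\|^2$.

Take $\eta_g=\sqrt N$ and the warm start, as in [1]. By $2\sqrt{ab}\le a+b$, each of these bounds is at most its counterpart in (1), up to constants and logarithms. In all three cases the heterogeneity term has a better power of $\epsilon$. The largest gain occurs at $\eta_g=1$, where $\bar\beta=\beta/K$.

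**Corollary 1.** Let $\mu>0$, $p\ne\mathbf0$, $\sigma=\zeta_Q=0$, $\eta_g=1$, $\tau=1/(2\sqrt{\mu\beta_P})$ and $K\ge2\beta/\sqrt{\mu\beta_P}$. Then

$$f(x^R)-f^*\le\frac\beta2\Big(D+\frac{C_0}{4\mu\beta_P}\Big)\Big(1+\frac18\sqrt{\frac\mu{\beta_P}}\Big)^{-R}.$$

The global constant $\beta$ now affects the number of rounds only through a logarithm. The condition $\zeta_Q=0$ involves only the point $x^*$, so the client Hessians may differ in every block. On this class, the guarantees compare as follows.

| Method | Rounds, up to logarithms |
|---|---|
| FedPVR, as analysed in [1] | $\beta/\mu$ |
| Accelerated gradient descent, ProxSkip [10] | $\sqrt{\beta/\mu}$ |
| Accelerated sliding [9] | $\sqrt{\delta/\mu}$, where $\delta$ can be of order $\beta$ |
| FedPVR, Corollary 1 | $\sqrt{\beta_P/\mu}$ |

The last order is optimal among the span-type methods of [8]. For even $N$, large dimension and large $\beta_P/\mu$, Theorem 1 of [8] gives $\beta_P$-smooth, $\mu$-strongly convex quadratics on which those methods need $\Omega(\sqrt{\beta_P/\mu}\log(1/\epsilon))$ rounds. Placing them in the corrected block and adding $\frac\beta2\|Qx\|^2$ gives an instance with $\zeta_Q=0$.

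Appendix B proves Theorem 1 and Corollary 1.

## 4. Lower bounds

Both results use two clients and exact gradients. They are proved in Appendix C.

### 4.1 Tightness of the rate

**Theorem 2.** Let $\mu>0$, $\beta_P\ge2\mu$, $\beta_Q\ge4\mu$, $\beta=\max\{\beta_P,\beta_Q\}$ and $\zeta_Q\ge0$. There are quadratics on $\mathbb R^3$ with these constants for the mask $p=(1,0,0)$, and a starting point, with the following property.

Run FedPVR with the zero start, $\eta_g=1$, any $K\ge2$ and any $\eta_l\le1/\beta$. If some convex combination of $x^1,\dots,x^R$ has error at most $\epsilon<\mu/2$, then for an absolute constant $c>0$,

$$R\ge c\Big(\sqrt{\frac{\beta_P}\mu}+\frac{\sqrt{\beta_Q}\,\zeta_Q}{\mu\sqrt\epsilon}+\frac\beta{K\mu}\Big)\ln\frac\mu{2\epsilon}.$$

This matches Theorem 1 with $\sigma=0$ and $\eta_g=1$.

### 4.2 Comparison with FedAvg and SCAFFOLD

Let $R_\epsilon$ be the least $R$ such that $f(x^r)-f^*\le\epsilon$ for all $r\ge R$.

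**Theorem 3.** For every $\kappa\ge36$, there are two $1$-strongly convex, $\kappa$-smooth quadratics on $\mathbb R^3$ and a starting point such that, for all $\epsilon<1/2$:

- **FedPVR** with $p=(1,0,0)$, the zero start, $\eta_g=1$, $K\ge\kappa$ and $\eta_l=1/(4K)$ has $R_\epsilon\le\lceil17\ln(7\kappa^3/\epsilon)\rceil$.
- **SCAFFOLD** has $R_\epsilon\ge\frac{\sqrt\kappa}{12}\ln\frac1{2\epsilon}$ for every $K$, $\eta_l\le1/\kappa$ and $\eta_g\ge1$, with either start.
- **FedAvg** has $R_\epsilon\ge\frac\kappa{56}\ln\frac1{2\epsilon}$ for every $K$, $\eta_l\le1/\kappa$ and $\eta_g\ge1$.

The Hessian dissimilarity of this example is $\kappa/4$, so similarity-based bounds do not account for the gain.

## 5. Conclusion

The round complexity of FedPVR depends on the curvature of the corrected block and on the heterogeneity of the remaining block. Enlarging the mask raises $\beta_P$ and lowers $\sqrt{\beta_Q}\zeta_Q$. Both effects are unavoidable in the worst case, and the best mask can lie strictly between FedAvg and SCAFFOLD.

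Our lower bounds concern strongly convex problems with exact gradients and constant step sizes. We have not shown that the noise terms or the other two rates are tight. The advantage over SCAFFOLD is proved for convex losses only, and whether $\beta_P\ll\beta$ holds in a given network is an empirical question.

# Appendix

## A. Technicalities

### A.1 Notation

We abbreviate $\eta=\eta_l$ and $\bar\sigma^2=\sigma^2/K$. Sums over $B$ run over $\{P,Q\}$, and sums over $k$ run over $0\le k<K$ unless stated otherwise.

For a family $v=(v_i)_{i\le N}$, write $\bar v$ for its mean and $v^\perp=(v_i-\bar v)_i$. Its norm is defined by $\|v\|^2=\frac1N\sum_i\|v_i\|^2$, so that $\|v\|^2=\|\bar v\|^2+\|v^\perp\|^2$.

### A.2 Technical lemmas

Minimizing over $u$ shows that, for $a>0$ and $b\ge0$,

$$a\|u\|^2+b\|u-v\|^2\ge\frac{b}{1+b/a}\|v\|^2.\tag{2}$$

**Lemma 1.** Let $\psi$ be convex and satisfy the inequalities of Definition 1. Then:

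(a) $\psi(y+\Delta)\le\psi(y)+\langle\nabla\psi(y),\Delta\rangle+\sum_B\beta_B\|B\Delta\|^2$.

(b) $\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle\ge\sum_B\frac1{4\beta_B}\|B(\nabla\psi(z)-\nabla\psi(y))\|^2$.

(c) If $\psi\ge0$, then $\psi(y+\Delta)\le2\psi(y)+2\sum_B\beta_B\|B\Delta\|^2$.

*Proof.* For (a), apply Definition 1 to both terms in $\psi(y+\Delta)\le\frac12\psi(y+2P\Delta)+\frac12\psi(y+2Q\Delta)$. For (b), the left side is a nonnegative function of $z$ that satisfies (a). Apply (a) to it at $z$ and minimize over $\Delta$. For (c), add (a) for $\Delta$ and for $-\Delta$, and use $\psi(y-\Delta)\ge0$. ∎

## B. Convergence of FedPVR

We first state a bound for fixed step sizes, from which the convex rates follow.

**Theorem 4.** Let Assumptions 1 and 2 hold, and suppose that

$$4\eta\beta\le1,\qquad 64(\eta_g-1)\tau\beta\le1.\tag{3}$$

Define

$$\rho=\min\Big\{1,\frac{\eta_g\tau\mu}4,\frac1{16\tau\beta_P}\Big\},\quad w_r=(1+\rho)^{r-1},\quad S=\sum_{r=1}^Rw_r,\quad \hat x=\frac1S\sum_{r=1}^Rw_r\bar y^r .$$

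Let $\ell=1$ if $\tau\beta_Q\le1$, and $\ell=1+\ln K$ otherwise. Then, for an absolute constant $C$,

$$\mathbb Ef(\hat x)-f^*\le C\Big(1+\frac{\tau\beta_P}R\Big)\Big[\frac{1+\tau\beta_Q}{\tau S}\Big(\frac D{\eta_g}+\tau^2C_0\Big)+\frac{\eta_g\tau\bar\sigma^2}N+\tau^2\big(\beta_Q\zeta_Q^2+\ell\beta\bar\sigma^2\big)\Big].\tag{4}$$

If $\sigma=\zeta_Q=0$, then also

$$\mathbb E\|x^R-x^*\|^2\le(1+\rho)^{-R}(D+\eta_g\tau^2C_0).\tag{5}$$

Since $\bar y^r=(1-\eta_g^{-1})x^{r-1}+\eta_g^{-1}x^r$, the output $\hat x$ is a convex combination of server iterates.

### B.1 Algorithm and additional definitions

Consider one round. We drop the round index, write $y_i=y_{i,K}$, and mark updated quantities by $+$. Let

$$h_i=c_i-c,\qquad \xi_{i,k}=g_i(y_{i,k})-\nabla f_i(y_{i,k}),\qquad W_i=\eta\sum_k\xi_{i,k}.$$

The noise terms are orthogonal martingale differences, so

$$\mathbb E\|W_i\|^2=\eta^2\sum_k\mathbb E\|\xi_{i,k}\|^2\le\tau^2\bar\sigma^2,\qquad\mathbb E\|\bar W\|^2\le\tau^2\bar\sigma^2/N .$$

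Summing the local steps gives $c_i^+=\frac1K\sum_kPg_i(y_{i,k})$.

In the convex cases, translate so that $x^*=0$, and define

$$\psi_i(y)=f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle,\qquad e_i=h_i-\nabla f_i(0),$$

$$G_i=\eta\sum_k\nabla\psi_i(y_{i,k}),\qquad V_i=G_i+W_i .$$

Then $\psi_i\ge\frac\mu2\|\cdot\|^2$, $\frac1N\sum_i\psi_i=f-f^*$, $\bar e=0$ and $\|Qe\|=\zeta_Q$. The updates become

$$y_i=x-V_i+\tau e_i,\qquad x^+=x-\eta_g\bar V,\qquad\tau Pe^+=PV^\perp.\tag{6}$$

In particular,

$$\bar y=x-\bar V,\qquad Py^\perp=\tau P(e-e^+),\qquad Qy^\perp=\tau Qe-QV^\perp.\tag{7}$$

Finally, set

$$\theta=\theta_P=\min\{1,10\tau\beta\},\qquad\theta_Q=\min\{1,10\tau\beta_Q\},\qquad\nu=\begin{cases}2\tau\beta&\text{if }\tau\beta_Q\le1,\\2\ell&\text{otherwise.}\end{cases}$$

Note that $\theta_P$ is defined with the global constant $\beta$.

### B.2 Proof for convex functions

**Lemma 2 (local steps).** Conditionally on the start of the round, each client satisfies

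$$\mathbb E\Big[\|x-V_i\|^2+2\tau\psi_i(y_i)+\sum_B\frac{\|BG_i\|^2}{4\tau\beta_B}\Big]\le\|x\|^2+\tau^2\sum_B\theta_B\|Be_i\|^2+\mathbb E\|W_i\|^2+\nu\tau^2\bar\sigma^2 .$$

*Proof.* Drop the index $i$. The client runs SGD on the convex function $\phi=\psi-\langle e,\cdot\rangle$, which has $\phi(0)=0$. Put

$$u_k=\nabla\psi(y_k),\qquad d_k=u_k-e,\qquad\phi_k=\mathbb E\phi(y_k),\qquad U=\sum_B\frac\eta{4\beta_B}\sum_k\mathbb E\|Bu_k\|^2 .$$

Lemma 1(b) gives $\langle d_k,y_k\rangle\ge\phi(y_k)+\sum_B\|Bu_k\|^2/(4\beta_B)$. Expanding $\mathbb E\|y_{k+1}\|^2$ and summing over $k$ yields

$$\mathbb E\|y_K\|^2+J+2U\le\|x\|^2+\mathbb E\|W\|^2,\qquad J:=2\eta\sum_k\phi_k-\eta^2\sum_k\mathbb E\|d_k\|^2.\tag{8}$$

Lemma 1(a) gives

$$\phi_{k+1}\le\phi_k-\eta\sum_B(1-\eta\beta_B)\mathbb E\|Bd_k\|^2+\beta\eta^2\sigma^2.\tag{9}$$

We claim that

$$J+U\ge2\tau\phi_K+\tau^2\sum_B(1-\theta_B)\|Be\|^2-\nu\tau^2\bar\sigma^2.\tag{10}$$

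*Case $\tau\beta_Q\le1$.* Multiply (9) by $2\eta(k+1)$ and sum over $k$. Since $K(K+1)\le2K^2$,

$$J\ge2\tau\phi_K+\eta^2\sum_{B,k}\omega_{k,B}\,\mathbb E\|B(u_k-e)\|^2-2\beta\tau^3\bar\sigma^2,\qquad\omega_{k,B}=2(1-\eta\beta_B)(k+1)-1 .$$

The weights lie in $[0,2K]$, and $\sum_k\omega_{k,B}\ge K^2(1-2\eta\beta_B)$. Pair each weighted term with the corresponding term of $U$ and apply (2). For block $B$, the total is at least

$$\tau^2\,\frac{1-2\eta\beta_B}{1+8\tau\beta_B}\,\|Be\|^2\ge\tau^2\max\{0,1-10\tau\beta_B\}\,\|Be\|^2 .$$

This proves (10).

*Case $\tau\beta_Q>1$.* Here $\theta_P=\theta_Q=1$. By (9) and $4\eta\beta\le1$,

$$\eta^2\mathbb E\|d_k\|^2\le2\eta(\phi_k-\phi_{k+1})+\tfrac12\eta^2\sigma^2.\tag{11}$$

Let $M_m$ be the mean of $\phi_{K-m+1},\dots,\phi_K$. Summing (11) gives $J\ge2\tau M_K-\frac12\tau^2\bar\sigma^2$.

For $l\le k$, convexity and (11) give

$$\mathbb E\|y_{k+1}-y_l\|^2\le\mathbb E\|y_k-y_l\|^2-2\eta(\phi_{k+1}-\phi_l)+\tfrac32\eta^2\sigma^2 .$$

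Summing over $l\le k<K$ with $l=K-m$ shows that $M_m\le\phi_{K-m}+\eta\sigma^2$. Hence

$$M_{m+1}=\frac{mM_m+\phi_{K-m}}{m+1}\ge M_m-\frac{\eta\sigma^2}{m+1}.$$

It follows that $M_K\ge\phi_K-\eta\sigma^2\ln K$. Since $\eta\sigma^2=\tau\bar\sigma^2$, this proves (10).

To finish, insert (10) into (8). By (6),

$$\|y_K\|^2+2\tau\phi(y_K)+\tau^2\|e\|^2=\|x-V\|^2+2\tau\psi(y_K).$$

By Cauchy–Schwarz, the remaining copy of $U$ is at least $\sum_B\mathbb E\|BG\|^2/(4\tau\beta_B)$. ∎

**Lemma 3 (one round).** Define

$$\Psi_r=\mathbb E\Big[\frac{\|x^r\|^2}{\eta_g}+\theta\tau^2\|Pe^r\|^2\Big],\qquad\mathcal E=\theta_Q\tau^2\zeta_Q^2+\Big(\frac{4\eta_g}N+5\theta+\nu\Big)\tau^2\bar\sigma^2,$$

where $e^r$ is the control error after round $r$. Let $A_r=\frac1N\sum_i\psi_i(y^r_i)$. Then

$$(1+\rho)\Psi_r+\mathbb E\big[\tau A_r+\theta\|Q(V^r)^\perp\|^2\big]\le\Psi_{r-1}+\mathcal E .$$

*Proof.* Average Lemma 2 over the clients and use $\beta_B\le\beta$. In expectation,

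$$\begin{aligned}&\|\bar y\|^2+\|V^\perp\|^2+2\tau A+\frac{\|PG\|^2}{8\tau\beta_P}+\frac{\|G\|^2}{8\tau\beta}\\&\qquad\le\|x\|^2+\theta\tau^2\|Pe\|^2+\theta_Q\tau^2\zeta_Q^2+\|\bar W\|^2+\|W^\perp\|^2+\nu\tau^2\bar\sigma^2 .\end{aligned}\tag{12}$$

We add four inequalities that hold for every realization.

(i) *Disagreement absorbs noise:*

$$(1-3\theta)\|W^\perp\|^2\le(1-\theta)\|V^\perp\|^2+\frac{\|G\|^2}{16\tau\beta}.$$

This is trivial if $\theta=1$. Otherwise $\theta=10\tau\beta$. Using $V^\perp=G^\perp+W^\perp$ and (2), the right side is at least $(1-\theta-16\tau\beta)\|W^\perp\|^2$.

(ii) *The server step:*

$$\frac{\|x^+\|^2-\|x\|^2}{\eta_g}+(\eta_g-1)\|\bar V\|^2\le\|\bar y\|^2-\|x\|^2+\frac{\|G\|^2}{16\tau\beta}+4(\eta_g-1)\|\bar W\|^2 .$$

The left side equals $\|\bar y\|^2-\|x\|^2+2(\eta_g-1)\|\bar V\|^2$. Now use $\|\bar V\|^2\le2\|G\|^2+2\|\bar W\|^2$ and (3).

(iii) *The controls contract:*

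$$\rho\theta\|PV^\perp\|^2\le\frac{\|PG\|^2}{8\tau\beta_P}+2\theta\|W\|^2 .$$

This follows from $\|PV^\perp\|^2\le2\|PG\|^2+2\|W\|^2$ and $\rho\le\min\{1,1/(16\tau\beta_P)\}$. Only the curvature of the corrected block enters here.

(iv) *The model contracts:*

$$\frac\rho{\eta_g}\|x^+\|^2\le\tau A+(\eta_g-1)\|\bar V\|^2 .$$

Since $x^+=\bar y-(\eta_g-1)\bar V$ and $\rho\le\eta_g\tau\mu/4$, the left side is at most $\frac{\tau\mu}2\|\bar y\|^2+\frac{\tau\mu}2(\eta_g-1)^2\|\bar V\|^2$. Now use $A\ge\frac\mu2\|\bar y\|^2$, $\mu\le\beta$ and (3).

In the sum of (12) and (i)–(iv), the terms in $G$, $\bar y$ and $\bar V$ cancel. The terms in $W$ leave

$$(4\eta_g-3)\|\bar W\|^2+3\theta\|W^\perp\|^2+2\theta\|W\|^2$$

on the right, with expectation at most $(4\eta_g/N+5\theta)\tau^2\bar\sigma^2$. Substituting $PV^\perp=\tau Pe^+$ gives the claim. ∎

If $\sigma=\zeta_Q=0$, then $\mathcal E=0$, and (5) follows. Corollary 1 follows from (5) and smoothness, because its parameters satisfy (3) and give $\rho=\frac18\sqrt{\mu/\beta_P}$.

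**Lemma 4 (the output).** With $\Gamma=\Psi_0/S+\mathcal E$,

$$\mathbb Ef(\hat x)-f^*\le\Big(\frac8\tau+4\beta_Q+\frac{32\beta_P}R\Big)\Gamma+4\beta_Q\tau^2\zeta_Q^2 .$$

*Proof.* Multiply Lemma 3 by $w_r$ and sum. For every $0\le t\le R$,

$$w_{t+1}\Psi_t+\sum_{r=1}^tw_r\,\mathbb E\big[\tau A_r+\theta\|Q(V^r)^\perp\|^2\big]\le S\Gamma.\tag{13}$$

Let $\hat y_i=\frac1S\sum_rw_ry_i^r$, whose mean over clients is $\hat x$. Lemma 1(c) gives

$$f(\hat x)-f^*\le\frac2N\sum_i\psi_i(\hat y_i)+2\beta_Q\|Q\hat y^\perp\|^2+2\beta_P\|P\hat y^\perp\|^2.\tag{14}$$

By Jensen's inequality, (7) and (13),

$$\mathbb E\frac1N\sum_i\psi_i(\hat y_i)\le\frac\Gamma\tau,\qquad\mathbb E\|Q\hat y^\perp\|^2\le\frac{2\Gamma}\theta+2\tau^2\zeta_Q^2 .$$

In the corrected block, the disagreement telescopes by (7):

$$S\,P\hat y^\perp=\tau P\Big(e^0+\rho\sum_{r=1}^{R-1}w_re^r-w_Re^R\Big).$$

By (13), $\theta\tau^2\mathbb E\|Pe^r\|^2\le S\Gamma/w_{r+1}$. Also,

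$$\rho\sum_{r=1}^{R-1}\sqrt{w_r}=(1+\sqrt{1+\rho})(\sqrt{w_R}-1)\le3(\sqrt{w_R}-1).$$

The triangle inequality in $L^2$ therefore gives $\mathbb E\|P\hat y^\perp\|^2\le16w_R\Gamma/(\theta S)$.

We have $w_R\le1+\rho S$ and $S\ge R$, so $w_R/S\le\min\{1,\rho+1/R\}$. We also have $1/\theta\le1+1/(10\tau\beta)$. Hence

$$\frac{\beta_Pw_R}{\theta S}\le\frac{\beta_P}R+\frac1{16\tau}+\frac1{10\tau},\qquad\frac{\beta_Q}\theta\le\beta_Q+\frac1{10\tau}.$$

Substituting into (14) proves the lemma. ∎

**Proof of (4).** The factor multiplying $\Gamma$ in Lemma 4 is at most $\frac{32}\tau(1+\tau\beta_Q)(1+\tau\beta_P/R)$. Moreover, $\Psi_0=D/\eta_g+\theta\tau^2C_0$. The definitions and (3) give

$$\begin{aligned}(1+\tau\beta_Q)\theta_Q&\le11\tau\beta_Q,&(1+\tau\beta_Q)\theta&\le11\tau\beta,\\(1+\tau\beta_Q)\nu&\le4\ell\tau\beta,&(1+\tau\beta_Q)\eta_g&\le2\eta_g+\tau\beta .\end{aligned}$$

Therefore

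$$\frac{(1+\tau\beta_Q)\mathcal E}\tau\le11\beta_Q\tau^2\zeta_Q^2+\frac{8\eta_g\tau\bar\sigma^2}N+63\ell\beta\tau^2\bar\sigma^2,$$

and (4) follows. ∎

**Rate in the strongly convex case.** Define

$$L(j)=\max\Big\{\frac{4\beta}K,\ 64(\eta_g-1)\beta,\ \frac{8C\eta_g\bar\sigma^2}{N\epsilon},\ \sqrt{\frac{8C(\beta_Q\zeta_Q^2+j\beta\bar\sigma^2)}\epsilon}\Big\}.$$

Choose $1/\tau=\max\{L(1+\ln K),\,2\sqrt{\eta_g\mu\beta_P},\,\eta_g\mu/4\}$. Then (3) holds and $\rho=\eta_g\tau\mu/4$.

For $R\ge1/\rho$, we have $\tau\beta_P/R\le1$, so the last two terms of (4) contribute at most $\epsilon/2$. Since $S\ge e^{\rho(R-1)/2}$, the first term is at most $\epsilon/2$ after $\tilde O(1/\rho)$ rounds. Expanding $1/\rho=4/(\eta_g\mu\tau)$ gives the first bound of Theorem 1.

**Rate in the general convex case.** Here $\rho=0$ and $S=R$. We may assume $D>0$. Choose

$$1/\tau=\max\{L(1),\ \beta_Q,\ \beta_P/R,\ \sqrt{\eta_gC_0/D}\}.$$

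Then $\ell=1$, and (4) is at most $8CD/(\eta_g\tau R)+\epsilon/2$. Solving $R\ge16CD/(\eta_g\tau\epsilon)$ for each entry of the maximum gives the second bound of Theorem 1.

With the warm start, $C_0\le\beta^2D+\bar\sigma^2$. The term $\bar\sigma^2$ adds $\theta\tau^2\bar\sigma^2\le\mathcal E$ to $\Psi_0$, so it at most doubles $\Gamma$. Thus $C_0$ may be replaced by $\beta^2D$. ∎

### B.3 Proof for non-convex functions

Let $\tilde\eta=\eta_g\tau\le1/(26\beta)$, and define

$$\mathcal G_r=\mathbb E\|\nabla f(x^{r-1})\|^2,\qquad\mathcal D_r=\frac1{NK}\sum_{i,k}\mathbb E\|y^r_{i,k}-x^{r-1}\|^2,$$

$$H_r=\frac1N\sum_i\mathbb E\big\|h_i^{r-1}-P(\nabla f_i-\nabla f)(x^{r-1})\big\|^2 .$$

**Client drift.** We have

$$y_{i,k}-x=-\eta\sum_{j<k}\big(\nabla f_i(y_{i,j})-\nabla f_i(x)\big)-k\eta\big(\nabla f_i(x)-h_i\big)-\eta\sum_{j<k}\xi_{i,j}.$$

The family $(\nabla f_i(x)-h_i)_i$ splits orthogonally into its mean, its centred $P$-part and its centred $Q$-part. Hence

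$$\mathcal D_r\le3\tau^2\big(\beta^2\mathcal D_r+\mathcal G_r+H_r+\hat\zeta_Q^2+\bar\sigma^2\big).\tag{15}$$

**Server step.** Write $x^r-x^{r-1}=-\tilde\eta(\nabla f(x^{r-1})+b+\bar W/\tau)$, where $\mathbb E\|b\|^2\le\beta^2\mathcal D_r$. Then

$$\mathbb E\|x^r-x^{r-1}\|^2\le3\tilde\eta^2(\mathcal G_r+\beta^2\mathcal D_r+\bar\sigma^2/N).$$

The noise $\bar W$ has conditional mean zero. Smoothness, Young's inequality and $\frac32\beta\tilde\eta\le0.1$ give

$$\mathbb Ef(x^r)\le\mathbb Ef(x^{r-1})-0.4\,\tilde\eta\mathcal G_r+0.6\,\tilde\eta\beta^2\mathcal D_r+1.5\,\beta\tilde\eta^2\bar\sigma^2/N.\tag{16}$$

**Control variates.** Since $c_i^r=\frac1K\sum_kPg_i(y^r_{i,k})$,

$$H_{r+1}\le3\beta^2\mathcal D_r+3\bar\sigma^2+3\beta^2\mathbb E\|x^r-x^{r-1}\|^2\le4\beta^2\mathcal D_r+4\bar\sigma^2+\mathcal G_r .$$

The warm start gives $H_1\le\bar\sigma^2$.

**Rate.** Let $\mathcal G,\mathcal D,H$ denote averages over $r=1,\dots,R$. Then $H\le4\beta^2\mathcal D+4\bar\sigma^2+\mathcal G$. Inserting this into (15) and using $15\tau^2\beta^2\le1/4$ gives

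$$\mathcal D\le4\tau^2(2\mathcal G+\hat\zeta_Q^2+5\bar\sigma^2).$$

Now sum (16) and use $0.4-4.8\,\tau^2\beta^2\ge1/3$:

$$\mathcal G\le\frac{3F}{\tilde\eta R}+\frac{5\beta\tilde\eta\bar\sigma^2}N+\frac{8\beta^2\tilde\eta^2}{\eta_g^2}\big(\hat\zeta_Q^2+5\bar\sigma^2\big).$$

Take the largest $\tilde\eta\le1/(26\beta)$ for which each of the last two terms is at most $\epsilon/3$. Then $R\ge9F/(\tilde\eta\epsilon)$ suffices, which is the third bound of Theorem 1. ∎

## C. Proofs of the lower bounds

### C.1 Scalar dynamics

Consider two clients $f_\pm(t)=\frac{a_\pm}2t^2\pm\zeta t$, where $a_+\ge a_->0$, $\zeta\ge0$ and $\eta a_+\le1$. Put

$$q_\pm=(1-\eta a_\pm)^K,\qquad s_\pm=\frac1K\sum_k(1-\eta a_\pm)^k=\frac{1-q_\pm}{\tau a_\pm}.$$

Let $\bar q$ and $\bar s$ be the means over the two clients, and define

$$m=\frac{s_--s_+}2\ge0,\qquad n=\frac{q_--q_+}2\ge0,\qquad\alpha=1-\eta_g(1-\bar q),\qquad z=\tau(\zeta-h_+).$$

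Since $h_-=-h_+$, the local endpoints are $q_\pm t\mp s_\pm z$. Therefore

$$t^{r+1}=\alpha t^r+\eta_gmz^r,\qquad z^{r+1}=\begin{cases}(1-\bar s)z^r-nt^r&\text{if the coordinate is corrected,}\\\tau\zeta&\text{otherwise.}\end{cases}\tag{17}$$

If $a_+=a_-$, then $m=0$ and $t^r=\alpha^rt^0$, whatever the controls are. We repeatedly use $1-u\ge e^{-2u}$ for $u\in[0,\frac12]$.

**Lemma 5 (slow controls).** Let $(a_+,a_-)=(a,a/2)$, $T=\tau a\ge6$ and $\eta_g\ge1$. Then $\tau m\ge1/(4a)$. If the coordinate is corrected, $h^0=0$ and $t^0\le0$, then there is $\lambda\in[\alpha,1)$ such that

$$t^{r+1}-\lambda t^r\ge\frac\zeta{4a}e^{-6r/T}\qquad\text{for all }r\ge0 .$$

*Proof.* We have $q_-\le e^{-3}$. Hence $m\ge(1-2q_-)/(2T)\ge1/(4T)$, and $m\le\bar s\le3/(2T)\le1/4$.

The characteristic polynomial of (17) is $\chi(u)=(u-\alpha)(u-1+\bar s)+\eta_gmn$. It satisfies $\chi(1-\bar s)\ge0$. Using $m\le\bar s$ and $\bar q+n=q_-$, it also satisfies

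$$\chi(1-2\bar s)\le\bar s\big(2\bar s-\eta_g(1-q_-)\big)<0 .$$

So its roots are real, with $\lambda<1-2\bar s<\lambda_1\le1-\bar s$. In particular, $\lambda_1\ge1-3/T\ge e^{-6/T}$. Since $\lambda+\lambda_1=\alpha+1-\bar s$, we also have $\lambda\ge\alpha$.

By the Cayley–Hamilton theorem,

$$t^{r+1}-\lambda t^r=\lambda_1^r(t^1-\lambda t^0)=\lambda_1^r\big((\alpha-\lambda)t^0+\eta_gm\tau\zeta\big)\ge\lambda_1^r\frac\zeta{4a}.\qquad∎$$

**Lemma 6 (uncorrected bias).** Let $a_-=\mu$, $a_+=a\ge4\mu$, $K\ge2$ and $\eta_g=1$. If the coordinate is uncorrected, the fixed point of (17) satisfies

$$t^\infty=\frac{\tau m\zeta}{1-\bar q}\ge\frac\zeta{240}\min\{\tau,1/\mu\}.$$

*Proof.* First suppose $\tau\mu\le1/2$. We have $1-\eta a\le(1-\eta\mu)e^{-\eta a/2}$. Thus, for $K/2\le k<K$,

$$(1-\eta\mu)^k-(1-\eta a)^k\ge\tfrac12(1-e^{-\tau a/4})\ge\tfrac1{10}\min\{1,\tau a\}.$$

There are $\lfloor K/2\rfloor\ge K/3$ such indices, and the other differences are nonnegative. So $m\ge\frac1{60}\min\{1,\tau a\}$. Since $1-\bar q\le\min\{1,\tau a\}$, we get $t^\infty\ge\tau\zeta/60$.

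Now suppose $\tau\mu>1/2$. Let $K'=\lfloor1/(2\eta\mu)\rfloor$. Then $2\le K'\le K$, and $\tau'=K'\eta\in[\frac1{4\mu},\frac1{2\mu}]$, so $\tau'a\ge1$. The quantity $\tau m$ is nondecreasing in $K$. The bound on $m$ from the first case, applied to $K'$, gives $\tau m\ge\tau'/60\ge1/(240\mu)$. Finally, $1-\bar q\le1$. ∎

### C.2 Proof of Theorem 2

Take the separable problem whose three coordinates are the following scalar problems.

| Coordinate | Corrected | $(a_+,a_-)$ | $\zeta$ | Start |
|---|---|---|---|---|
| 1 | yes | $(\beta_P,\beta_P/2)$ | $5\sqrt{\mu\beta_P}$ | $0$ |
| 2 | no | $(\beta_Q,\mu)$ | $\zeta_Q$ | $\zeta_Q/\mu$ |
| 3 | no | $(\mu,\mu)$ | $0$ | $1$ |

It has the required constants, $x^*=0$, and

$$f(x)-f^*\ge\tfrac38\beta_Px_1^2+\tfrac14\beta_Qx_2^2+\tfrac\mu2x_3^2 .$$

Let $\Lambda=\ln\frac\mu{2\epsilon}$. The lower bounds on coordinates below are nonnegative and hold for all $1\le r\le R$, so they pass to convex combinations.

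*Coordinate 3.* We have $x_3^r=(1-\eta\mu)^{Kr}\ge e^{-2\tau\mu R}$. Hence

$$R\ge\frac\Lambda{4\tau\mu}\ge\frac{\beta\Lambda}{4K\mu}.\tag{18}$$

*Coordinate 1.* Let $T=\tau\beta_P$. If $T<6$, then (18) gives $R\ge\beta_P\Lambda/(24\mu)$.

If $T\ge6$, apply Lemma 5. Here $\lambda\ge\alpha=\bar q\ge0$, so induction gives $x_1^r\ge\frac\zeta{4\beta_P}e^{-6R/T}$. Thus $\epsilon\ge\frac{75}{128}\mu e^{-12R/T}$, and $R\ge T\Lambda/12$. Taking the geometric mean with the first bound in (18) gives $R\ge\Lambda\sqrt{\beta_P/(48\mu)}$.

In both cases,

$$R\ge\frac\Lambda{24}\sqrt{\frac{\beta_P}\mu}.\tag{19}$$

*Coordinate 2.* Assume $\zeta_Q>0$, since otherwise there is nothing to prove. Each $x_2^r$ is a convex combination of $\zeta_Q/\mu$ and $t^\infty$. By Lemma 6,

$$\min\{\tau,1/\mu\}\le\tau_0:=\frac{480\sqrt\epsilon}{\sqrt{\beta_Q}\,\zeta_Q}.$$

If $\tau\le\tau_0$, then (18) gives $R\ge\Lambda\sqrt{\beta_Q}\zeta_Q/(1920\mu\sqrt\epsilon)$. Otherwise $1/\mu\le\tau_0$, which means $\sqrt{\beta_Q}\zeta_Q/(\mu\sqrt\epsilon)\le480$. In that case (19) already covers this term.

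Averaging the three bounds proves the theorem. ∎

### C.3 Proof of Theorem 3

Choose an orthonormal basis $v_1,v_2,v_3$ such that

$$p=(1,0,0)=\kappa^{-1/2}v_1+\sqrt{1-1/\kappa}\;v_2 .$$

With $t_j=\langle v_j,x\rangle$ and $(a_+,a_-)=(\kappa,\kappa/2)$, define

$$f_\pm(x)=\frac{a_\pm}2t_1^2+\frac12t_2^2+\frac\kappa2t_3^2\pm14\kappa\langle p,x\rangle .$$

Start from $(t_1,t_2,t_3)=(-56/\sqrt\kappa,\,1,\,1)$. Then $x^*=0$ and

$$f-f^*=\tfrac38\kappa t_1^2+\tfrac12t_2^2+\tfrac\kappa2t_3^2 .$$

**FedPVR.** Since $\nabla f_\pm(0)=\pm14\kappa p$, we have $\zeta_Q=0$ and $C_0=196\kappa^2$. The curvature along $p$ is at most $\kappa\cdot\kappa^{-1}+1$, so we may take $\beta_P=2$. Also $D\le90$.

The stated parameters satisfy (3) and give $\tau=1/4$ and $\rho=1/16$. By (5),

$$f(x^r)-f^*\le\frac\kappa2\Big(90+\frac{196\kappa^2}{16}\Big)\Big(\frac{17}{16}\Big)^{-r}\le7\kappa^3e^{-r/17}.$$

**Bounds common to SCAFFOLD and FedAvg.** Both methods commute with rotations, so each $t_j$ follows (17). For $t_1$, the linear coefficient is $\zeta=14\sqrt\kappa$. The two clients have the same $t_1$-derivative at the starting point, namely $-42\sqrt\kappa$. So both starts give $h^0=0$ in this direction.

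Let $T=\tau\kappa$ and $\Lambda=\ln\frac1{2\epsilon}$, and assume $R_\epsilon<\infty$. Then $t_3$ must contract, so $\eta_g(1-(1-\eta\kappa)^K)<2$. Since $(1-\eta\kappa)^K\le1/(1+T)$, this forces

$$\eta_g<\frac{2(1+T)}T .$$

Consequently $t_2^r=(1-\gamma)^r$ with $0<\gamma\le\eta_g\tau\le2(1+T)/\kappa$. If $T\le\sqrt\kappa$, then $\gamma\le1/2$ and the error is at least $\frac12e^{-4\gamma r}$. Hence

$$R_\epsilon\ge\frac{\kappa\Lambda}{8(1+T)}\qquad\text{when }T\le\sqrt\kappa.\tag{20}$$

If $T\ge6$, then $\eta_g\le7/3$, so $\alpha\in[-4/3,1)$ in the direction $t_1$.

**SCAFFOLD.** For $T\le\sqrt\kappa$, (20) and $\kappa\ge36$ give $R_\epsilon\ge\sqrt\kappa\Lambda/12$.

For $T>\sqrt\kappa\ge6$, Lemma 5 applies with $|\lambda|\le2$. For every $r$,

$$\max\{|t_1^r|,|t_1^{r+1}|\}\ge\frac\zeta{12\kappa}e^{-6r/T}.$$

So one of these two iterates has error at least $\frac{196}{384}e^{-12r/T}\ge\frac12e^{-12r/T}$. Taking $r=R_\epsilon$ gives $R_\epsilon\ge T\Lambda/12\ge\sqrt\kappa\Lambda/12$.

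**FedAvg.** For $T\le6$, (20) gives $R_\epsilon\ge\kappa\Lambda/56$.

For $T>6$, (17) and Lemma 5 give

$$t_1^{r+1}-\alpha t_1^r=\eta_g\tau m\zeta\ge\frac\zeta{4\kappa},\qquad|\alpha|\le2 .$$

As above, one of any two consecutive iterates then has error at least $1/2$. This contradicts $R_\epsilon<\infty$. ∎
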